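# PLURALITY VOTING WITHOUT NETWORK LINKS HAS NEARLY SQUARE-ROOT REGRET AGAINST ADAPTIVE ADVERSARIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies the voting bandit of Shahrampour, Rakhlin, and Jadbabaie when the network is removed and the rewards are adversarial. In each of $T$ rounds, $N$ agents vote among $K$ arms, and the plurality winner is played. Each agent sees only the winner and its own reward, while regret is measured in the average reward. Agents know their own indices and have private coins, but they have no links and no shared randomness. We construct a strategy with regret $C_{N,K}\sqrt{T\log T}$ against an adversary that sees all past ballots and the state of every agent. The constant is polynomial in $N$ and $K$ if $K=2$ or if the agents may set the tie-breaking order from past winners. It is $K^{O(NK)}$ for any known fixed order. Against an oblivious adversary we obtain $O(\sqrt{KT}+\log N)$, while even a complete network incurs $\Omega(\sqrt{KT})$ for $T\ge K$. We also show that an adaptive adversary forces regret $\Omega(T^{2/3})$ on two-armed strategies that divide the rounds into predictable messages and actions drawn from a public law.

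**Index Terms—** Adversarial bandits, plurality voting, adaptive adversaries, error feedback, distributed learning.

## 1. INTRODUCTION

In a multi-armed bandit problem, a learner repeatedly chooses an arm and observes the reward of that arm alone. Shahrampour, Rakhlin, and Jadbabaie [1] introduced a version in which the learner is an electorate. The agents vote, the winning arm is played for everyone, and each agent receives a private reward. They seek the arm with the best average reward, which no agent observes.

The regret bound of [1] assumes stationary rewards and a connected network, and it deteriorates as the spectral gap closes. That paper also argues that a disconnected network leads to linear regret. We ask how far the two assumptions can be weakened, and we show that sublinear regret survives the removal of both.

The winner of a vote is public, so the agents can use it to send messages. An adaptive adversary makes this expensive: it knows what an agent is about to say, and it can give zero reward to the arm that says it. Frequent messages are therefore costly, while rare messages leave the agents acting on stale information. For strategies that keep messages and actions apart, this forces regret of order $T^{2/3}$ (Proposition 5).

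Our main result, Theorem 3, gives regret $O(\sqrt{T\log T})$ for fixed $N$ and $K$, using agent indices and private coins. The agents exchange messages on only about $\sqrt T$ occasions. In between, each agent adjusts its own randomized ballot, and the vote combines the adjustments. An agent does not know the effect of its adjustment, because that effect depends on the private states of the others. However, its own ballot and the winner give an unbiased estimate of the effect. The agent records the undelivered part as a debt and repays it later.

The exponent $1/2$ cannot be improved on any network. For oblivious adversaries, Theorem 4 also gives the optimal dependence on $K$, up to an additive $O(\log N)$.

**Related Work:** The closest adversarial model is the distributed bandit with heterogeneous losses. On connected graphs, Yi and Vojnović [3] obtained regret of order $T^{2/3}$, and Qiu, Zhang, and Cesa-Bianchi [4] obtained near-optimal bounds. There each agent plays its own arm, and disconnected graphs force linear regret [5]. Signalling through actions is well established for bandits with collisions [6, 7]. Gan [8] recently obtained square-root regret in that setting without collision information or shared randomness, against oblivious adversaries. We know of no earlier adversarial guarantee for the voting model without links.

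Several ingredients are borrowed. The dynamics we emulate is Cross's reinforcement rule [10], with uniform mixing as in [13] playing the role of the bonus in Exp3.P [2]. The debt is a form of error feedback [11], and the influence estimate is a likelihood-ratio estimator [12]. Proposition 5 adapts the block argument of Kanade, Liu, and Radunović [9]. Theorem 4 uses Tsallis-entropy regularization [15], Newman's seed reduction [16], and the steganographic idea of hiding a bit in a choice between samples [17].

**Notation**

| Symbol | Meaning |
|---|---|
| $[n]$ | $\{1,\dots,n\}$ |
| $e_k$, $\mathbb 1$ | The $k$-th unit vector and the all-ones vector |
| $x\circ y$, $\lvert x\rvert$, $x\le y$ | Entrywise product, absolute value, and order |
| $\lVert\cdot\rVert$ | The supremum norm and its operator norm |
| $\mathbb E_t$ | Expectation given the past and the reward table of round $t$ |

## 2. PROBLEM FORMULATION

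Let $N,K,T\ge2$. In round $t$, an adversary fixes rewards $X_{i,t}(k)\in[0,1]$ for all agents $i$ and arms $k$. Each agent then casts a ballot $I_{i,t}\in[K]$, using fresh private coins. The arm $I_t$ with the most ballots is played. Agent $i$ observes only $I_t$ and $X_{i,t}(I_t)$. It also knows $i,N,K,T$ and remembers its own ballots.

With $\bar X_t=\frac1N\sum_iX_{i,t}$, the network regret is

$$\mathbf R_T=\mathbb E\max_{k\in[K]}\sum_{t=1}^T\big(\bar X_t(k)-\bar X_t(I_t)\big).$$

An *oblivious* adversary fixes all rewards in advance. An *adaptive* adversary chooses the rewards of round $t$ knowing everything that happened earlier, including all ballots, coins, and states. For stationary rewards, $\mathbf R_T$ is at least the regret defined in [1].

Giving every agent the same reward reduces the problem to an ordinary bandit. Hence, by [2, Theorem 5.1], every strategy on every network has

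$$\mathbf R_T\ge\tfrac1{20}\min\{\sqrt{KT},T\}\tag{1}$$

against some oblivious adversary.

**Voting Structure:** Ties are broken by a priority order known to the agents. The order is *fixed* if it is given in advance. It is *adjustable* if the strategy may choose it as a function of past winners.

Any one agent can be made decisive. Assign *home* arms to the other $N-1$ agents as evenly as possible, giving the leftover votes to the arms of lowest priority. *Rank* the arms by home tally, and then by priority. Define the *gain* of an arm as its actual tally minus its home tally. Then

$$\text{the winner is the highest-ranked arm of maximal gain.}\tag{2}$$

Indeed, home tallies differ by at most one, and an arm with a smaller home tally has higher priority. In particular, if the others vote at home, the distinguished agent *dictates* the winner. It can therefore announce one bit per round.

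A *profile* $a=(a_1,\dots,a_N)$ lists the laws of independent ballots. Let $F(a)$ be the law of the winner, and let

$$J_i(a)(k,l)=\mathbb P(I_t=k\mid I_{i,t}=l).$$

The map $F$ is multilinear. The matrix $J_i(a)$ does not depend on $a_i$, its columns sum to one, and $F(a)=J_i(a)a_i$.

## 3. DEBT-CORRECTED VOTING

We need profiles at which every agent can move the law of the winner in every direction, even when some arms are very unlikely.

Call the vote *$B$-steerable*, for $B\ge1$, if the following holds for every positive probability vector $p$. There are a permitted priority order, a positive profile $a^\circ$ with $F(a^\circ)=p$, and linear maps $M_1,\dots,M_N$ such that

$$J_i(a^\circ)M_iw=p\circ w,\qquad |M_iw|\le B\|w\|\,a_i^\circ\qquad\text{whenever }p^\top w=0.\tag{3}$$

The first identity implies that the entries of $M_iw$ sum to zero.

**Lemma 1.** *The plurality vote is $B$-steerable with*

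*(a) $B=K^{NK}$ for any fixed order;*

*(b) $B=2N$ for any fixed order, if $K=2$;*

*(c) $B=280NK^2$ if the order is adjustable.*

*Proof.* See Appendix A. □

The algorithm uses the parameters

$$A=8NKB,\qquad \lambda=\log(6NKT^2),\qquad \eta=\frac1{A^3\sqrt{\lambda T}},$$

$$U=12A^2\eta\lambda,\qquad \varepsilon=\frac{8\eta}U,\qquad \gamma=20A^3\eta\lambda,\qquad L=\Big\lfloor\frac1{2A^2\eta}\Big\rfloor .$$

It runs in epochs, each with a public reference law $p$. Agent $i$ privately holds a ballot law $a_i$, a debt $u_i\in\mathbb R^K$ whose entries sum to zero, and its last reward $y_i\in[0,1]$. These states define the *virtual law*

$$z=F(a)+\sum_iu_i-\eta\bar y\,\big(F(a)-p\big),\qquad \bar y=\frac1N\sum_iy_i.\tag{4}$$

No agent knows $z$ during an epoch.

---

**Algorithm 1** Debt-Corrected Voting (`DCV`)

**Initialization:** Set $p=\mathbb 1/K$. If $4K\gamma>1$, vote arbitrarily throughout. Otherwise repeat the following until round $T$.

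1. Let $o$ be the first arm maximizing $p$. Choose the order, $a^\circ$, and $M_i$ in (3) by a common rule. Set $a_i=a_i^\circ$, $u_i=0$, and $y_i=0$.

2. In each of $L$ *learning rounds*, agent $i$ votes $I_{i,t}\sim a_i$ and observes $I_t$ and $X_{i,t}(I_t)$. If $\max_{k\ne o}|u_i(k)|>U$, it is *stalled* and makes no update. Otherwise it defines $w$ by $w(k)=u_i(k)$ for $k\ne o$ and $p^\top w=0$, and computes
$$d_i=\varepsilon M_iw,\qquad \omega_i=d_i(I_{i,t})/a_i(I_{i,t}).$$
It then updates
$$u_i\leftarrow u_i+\Big(\frac\eta N\big(X_{i,t}(I_t)-y_i\big)-\omega_i\Big)(e_{I_t}-p),$$
$$a_i\leftarrow a_i+d_i,\qquad y_i\leftarrow X_{i,t}(I_t).$$

3. The agents dictate in turn. Each announces, for every entry of $(a_i,u_i,y_i)$, an interval of length at most $\eta$ containing it.

4. By a common rule, the agents select valid states consistent with the announcements and evaluate (4) there, obtaining $\hat z$. They set $p\leftarrow(1-2K\gamma)\hat z+2\gamma\mathbb 1$.

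---

The algorithm rests on the identity

$$\mathbb E_t\big[\omega_i(e_{I_t}-p)\big]=J_i(a)d_i,\tag{5}$$

which follows by conditioning on $I_{i,t}$ and using $\mathbb 1^\top d_i=0$. The right side is the first-order effect of the agent's adjustment at the *current* profile, which the agent does not know. In expectation, exactly this amount is subtracted from its debt. The unknown influences therefore cancel in (4), and $z$ behaves like the law of a centralized learner.

**Lemma 2.** *Suppose the vote is $B$-steerable and $4K\gamma\le1$. Against any adaptive adversary, `DCV` has the following properties.*

*(a) In every epoch, $p\ge\gamma\mathbb 1$, $\|z-F(a)\|\le\gamma/4$, and $p/2\le z\le2p$. The next reference law is at least $(1-2K\gamma)(z+\gamma\mathbb 1)$, where $z$ is taken at the end of the epoch.*

*(b) The probability that some agent ever stalls is at most $1/T$.*

*(c) If no agent is stalled in learning round $t$, and $z'$ is the virtual law after that round, then for every arm $k$,*

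$$\mathbb E_t\Big[e^{\eta(\bar X_t(k)-\bar X_t(I_t))}\frac{z(k)}{z'(k)}\Big]\le\exp\Big(\frac{\gamma}{3Lp(k)}\Big).$$

*Proof.* See Appendix B. □

**Theorem 3.** *If the vote is $B$-steerable, then against every adaptive adversary `DCV` satisfies*

$$\mathbf R_T\le C\,(NKB)^3\log K\,\sqrt{T\log T},$$

*where $C$ is a universal constant. In particular, this holds for the three values of $B$ in Lemma 1, under the conditions stated there.*

*Proof.* See Appendix C. □

Links can be ignored, so the theorem applies on every network, connected or not. By (1), for fixed $N$ and $K$, adding links can improve the worst-case regret by at most a factor $O(\sqrt{\log T})$. We do not know whether this factor is needed, and we have not optimized the dependence on $N$ and $K$.

## 4. TWO COMPARISONS

### 4.1. The Impact of Adaptivity

An oblivious adversary cannot react to coins announced during the game. The agents can use such coins to mask their messages, which gives a sharper bound.

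**Theorem 4.** *For any fixed priority order, there is a strategy with no links and no shared randomness such that*

$$\mathbf R_T\le40\sqrt{KT}+O(\log(NKT))$$

*against every oblivious adversary.*

*Proof.* See Appendix D. □

By (1), the minimax regret against oblivious adversaries is thus $\Theta(\sqrt{KT})$ on every network, provided $T\ge K$ and $\log N\le\sqrt{KT}$. One step of the proof is nonconstructive.

### 4.2. The Impact of Separating Messages from Actions

Call a strategy *separated* if the past winners assign each round to one of two types. In a *message round*, the winner is determined by the agents' states at the start of the round. In an *action round*, the law of the winner given the entire past depends only on past winners. This class models the plan of announcing statistics and then running a common bandit algorithm on them.

**Proposition 5.** *Let $K=2$ and $T\ge8$. Every separated strategy has $\mathbf R_T\ge T^{2/3}/128$ against some adaptive adversary.*

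*Proof.* See Appendix E. □

`DCV` lies outside this class because private information affects the law of the winner before it is announced.

## APPENDIX

### A. Proof of Lemma 1

**Parts (a) and (b).** The continuous map $q\mapsto F(q,\dots,q)$ sends each face of the simplex into itself. By a standard consequence of Brouwer's theorem, it is onto. Choose a preimage $q$ of $p$, which is necessarily positive, and put $a_i^\circ=q$. Relabel the arms so that $q(1)\ge\dots\ge q(K)$.

Write $J=J_i(a^\circ)$ and

$$G(k,l)=\frac{J(k,l)q(l)}{p(k)}=\mathbb P(I_{i,t}=l\mid I_t=k).$$

The rows of $G$ sum to one, so its cofactors have absolute value at most one. If $\det G>0$, then $M_iw=q\circ G^{-1}w$ satisfies (3) with $B=K/\det G$.

For $K=2$, arm 1 wins exactly when its tally reaches a threshold. By symmetry, $NG(k,1)$ is its expected tally given that $k$ wins. Hence $\det G=G(1,1)-G(2,1)\ge1/N$, which proves (b).

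For general $K$, call the winner among the other $N-1$ ballots the *provisional winner*, and let $\pi$ be its law. An additional ballot $l$ either leaves the winner unchanged or makes $l$ win. For $m\ne l$, let $f(m,l)$ be the probability that $m$ is the provisional winner and ballot $l$ overturns it.

Then $J=\Lambda+\pi\mathbb 1^\top$, where $\Lambda(m,l)=-f(m,l)$ off the diagonal and the columns of $\Lambda$ sum to zero. Give the arc $l\to m$ weight $f(m,l)$, and give a tree the product of its arc weights. The matrix-tree theorem [14] states that $\operatorname{adj}\Lambda=\nu\mathbb 1^\top$, where $\nu(k)$ is the total weight of the spanning trees directed toward $k$. Thus

$$\det J=\mathbb 1^\top(\operatorname{adj}\Lambda)\pi=\sum_k\nu(k),$$

and it suffices to find one heavy tree.

Fix $l\ge2$. Let $E_l$ be the set of ballot sequences of the other agents under which ballot $l$ results in $l$ winning. Some sequence in $E_l$ has probability at least $\theta_l=K^{1-N}J(l,l)$. Replace all its ballots larger than $l$ by $l$, which keeps it in $E_l$. Then, for as long as this is possible within $E_l$, replace a ballot $l$ by a smaller one. Neither operation decreases the probability. For the resulting sequence $\sigma$ there are two cases.

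- Its provisional winner is some $m\ne l$. Then $m<l$ and $f(m,l)\ge\theta_l$.
- Its provisional winner is $l$. For every $m<l$, changing one ballot from $l$ to $m$ takes $\sigma$ out of $E_l$. The changed sequence together with ballot $l$ has the same tallies as $\sigma$ together with ballot $m$. So ballot $m$ overturns $l$ at $\sigma$, and $f(l,m)\ge\theta_l$ for every $m<l$.

Start from the single vertex 1 and add $l=2,\dots,K$ in turn. In the first case, attach $l$ as a leaf by the arc $l\to m$. In the second, add the arc from the current root to $l$, making $l$ the root. This gives

$$\det J\ge\prod_{l\ge2}\theta_l\ge K^{-(N-1)(K-1)}\prod_lJ(l,l).$$

The winner has at least $N/K$ ballots, so $G(l,l)\ge1/K$ by symmetry. Therefore $\det G\ge K^{-(N-1)(K-1)-K}$, and $K/\det G\le K^{NK}$.

**Part (c).** Distinguish agent 1, and give each agent $j\ge2$ a home arm $h_j$ as in (2). The ranking is a cyclic shift of the priority order, so we can choose the order to give the lowest rank to an arm $o$ maximizing $p$.

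Put $c=1/(70NK)$. Agent $j\ge2$ *departs* to each $l\ne h_j$ with probability $cp(l)$, and otherwise votes at home. Gains sum to one, so the winner always receives either the ballot of agent 1 or a departing ballot.

*Agent 1.* It follows that $J_1(k,k)\ge1-Nc$, and that $J_1(k,l)\le Nc\,p(k)$ for $l\ne k$. The matrix $H(k,l)=J_1(k,l)p(l)/p(k)$ therefore satisfies $\|H-\mathrm{Id}\|\le2Nc$, and so $\|H^{-1}-\mathrm{Id}\|\le4Nc$. Set

$$a_1^\circ=p\circ H^{-1}\mathbb 1,\qquad M_1w=p\circ H^{-1}w.$$

Then $J_1a_1^\circ=p$ and $|a_1^\circ-p|\le4Nc\,p$. Thus $a_1^\circ$ is a positive probability vector, and (3) holds for agent 1 with constant 4.

*Agent $j\ge2$.* Let $\preceq$ be the ranking with $h_j$ moved to the bottom. If all agents other than 1 and $j$ vote at home, then by (2) the winner is the $\preceq$-larger of these two agents' ballots. Let $J^0$ be the matrix of agent $j$ in this situation, with agent 1 voting according to $p$.

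Given $w$ with $p^\top w=0$, define $x$ through its partial sums:

$$\sum_{l\preceq k}x(l)=\frac{\sum_{l\preceq k}p(l)w(l)}{\sum_{l\preceq k}p(l)}.$$

Then $\mathbb 1^\top x=0$. The distribution function of a maximum of independent variables is a product, so $J^0x=p\circ w$. Also $x(h_j)=w(h_j)$. For $l\ne h_j$ we have $o\preceq l$, and taking differences gives

$$|x(l)|\le\frac{2p(l)\|w\|}{\sum_{m\preceq l}p(m)}\le2Kp(l)\|w\|.$$

In particular, $\sum_l|x(l)|\le3K\|w\|$.

We now compare $J_j=J_j(a^\circ)$ with $J^0$. Suppose $l\ne k$ or $l=h_j$. Then $k$ can win only if agent 1 votes for it or another agent departs to it. Replacing $p$ by $a_1^\circ$ changes the $(k,l)$ entry by at most $4Nc\,p(k)$. Allowing the other departures changes it by at most $Nc\,a_1^\circ(k)+Nc\,p(k)\le3Nc\,p(k)$. In the remaining case $l=k\ne h_j$, the two changes total at most $5Nc$. Hence

$$|J_jx-p\circ w|\le7Nc\,(3K+2K)\|w\|\,p=\tfrac12\|w\|\,p.$$

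The linear map $w\mapsto(J_jx)/p$ thus sends $\{w:p^\top w=0\}$ to itself and is within $1/2$ of the identity. Its inverse has norm at most 2. Applying this inverse and then $w\mapsto x$ defines $M_j$, and (3) holds with $B=4K/c=280NK^2$. □

### B. Proof of Lemma 2

Write $P=F(a)$, and note that $A\ge32$ and $NK\le A/8$.

**Part (a).** Assume inductively that $p\ge\gamma\mathbb 1$, which holds in the first epoch. An agent that updates has $\|w\|\le KU$, because $p(o)\ge1/K$. By (3),

$$|d_i|\le\frac{A\eta}N\,a_i^\circ.\tag{6}$$

Over $L$ rounds, each entry of $a_i$ therefore changes by a relative amount of at most $1/(2AN)$. Multiplying over agents gives

$$|P-p|\le p/A,\qquad |J_i(a)-J_i(a^\circ)|\le J_i(a^\circ)/A.\tag{7}$$

It also follows that $|d_i|\le(2A\eta/N)a_i$. Hence $|\omega_i|\le2A\eta/N$, and the increments of the debt satisfy

$$|\Delta u_i(k)|\le2A\eta\,\big|\mathbf 1\{I_t=k\}-p(k)\big|.\tag{8}$$

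By the stalling rule, $|u_i(k)|\le2U$ for $k\ne o$, and so $\|u_i\|\le2KU$. Thus $\|z-P\|\le2NKU+\eta\le\gamma/4$. Together with (7), this gives $p/2\le z\le2p$.

The states selected in Step 4 differ from the true ones by at most $\eta$ in each entry. So $\|\hat z-z\|\le NK\eta+N\eta+\eta^2\le\gamma/2$. The entries of $\hat z$ are therefore nonnegative, and they sum to one. The next reference law is then a probability vector that is at least $(1-2K\gamma)z+\gamma\mathbb 1$. This completes the induction and proves (a).

**Part (b).** Fix an unstalled agent $i$ and an arm $k\ne o$. By (3), (6), and (7),

$$\big|(J_i(a)d_i)(k)-\varepsilon p(k)u_i(k)\big|\le\eta p(k)/N.$$

The reward term in $\Delta u_i(k)$ has expected absolute value at most $3\eta p(k)/N$. So whenever $u_i(k)\ge U/2$, identity (5) gives

$$\mathbb E_t\Delta u_i(k)\le(-4+4/N)\eta p(k)\le-2\eta p(k).$$

By (8), $\mathbb E_t(\Delta u_i(k))^2\le12A^2\eta^2p(k)$. Put $\tau=1/(6A^2\eta)$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we obtain $\mathbb E_te^{\tau\Delta u_i(k)}\le1$.

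The debt starts each epoch at zero. To exceed $U$, it must make an excursion that starts in $[U/2,\,U/2+2A\eta]$ and stays at or above $U/2$. Fix the starting round, and stop when the excursion ends, the agent stalls, or the epoch ends. By the maximal inequality for nonnegative supermartingales, this excursion exceeds $U$ with probability at most

$$e^{-\tau(U/2-2A\eta)}\le e^{1-\lambda}.$$

Negative excursions are symmetric. A union bound over signs, agents, arms, and starting rounds gives $2NKTe^{1-\lambda}\le1/T$.

**Part (c).** Let $P'=F(a+d)$, $Y=\bar X_t(I_t)$, and $r=\bar X_t(k)-Y$. After the round, $\bar y$ is replaced by $Y$. Substituting the updates into (4) gives

$$z'-z=(1-\eta Y)(P'-P)-\sum_i\omega_i(e_{I_t}-p)+\eta(Y-\bar y)(e_{I_t}-P).\tag{9}$$

Multilinearity and $|d_i|\le(2A\eta/N)a_i$ imply

$$|P'-P|\le4A\eta P,\qquad \Big|P'-P-\sum_iJ_i(a)d_i\Big|\le4A^2\eta^2P.$$

The $k$-th entry of the last term in (9) has conditional mean $\eta P(k)\mathbb E_tr$. Using (5) and $P\le2p$, we get

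$$\mathbb E_t[z'(k)-z(k)]\ge\eta P(k)\mathbb E_tr-5A^2\eta^2P(k),$$

$$|z'(k)-z(k)|\le11A\eta\big(\mathbf 1\{I_t=k\}+p(k)\big).$$

Put $\zeta=z'(k)/z(k)-1$. By (a), $z(k)\ge p(k)/2$ and $|P(k)/z(k)-1|\le\gamma/(2p(k))$. Therefore

$$|\zeta|\le\frac{44A\eta}\gamma\le\frac12,\qquad \mathbb E_t\zeta^2\le\frac{3000A^2\eta^2}{p(k)},\qquad \mathbb E_t[\eta r-\zeta]\le\frac{\eta\gamma}{2p(k)}+20A^2\eta^2.$$

Since $|r|\le1$ and $|\zeta|\le1/2$,

$$\frac{e^{\eta r}}{1+\zeta}\le\frac{1+\eta r+\eta^2}{1+\zeta}\le1+\eta r-\zeta+3(\eta^2+\zeta^2).$$

The conditional mean of the right side is at most $1+(\eta\gamma/2+10^4A^2\eta^2)/p(k)$. Finally,

$$L\big(\eta\gamma/2+10^4A^2\eta^2\big)\le\frac{\gamma}{4A^2}+5000\eta\le\frac\gamma3,$$

which proves (c). □

### C. Proof of Theorem 3

Note that $\gamma=20\sqrt{\lambda/T}$. If $T<A$ or $4K\gamma>1$, the bound follows from $\mathbf R_T\le T$. Otherwise Lemma 2 applies, and both $\lambda$ and $\log(1/\eta)$ are $O(\log T)$.

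Fix an arm $k$, and stop the process when an agent first stalls. Let $R(k)$ be the regret against $k$ accumulated in learning rounds. Let $m$ count the completed epochs, and let $j$ count the learning rounds completed in the current epoch. Define

$$V(k)=\frac1{z(k)}\exp\Big(\eta R(k)-\frac{j\gamma}{3Lp(k)}-4K\gamma m\Big).$$

By Lemma 2(c), $V(k)$ does not increase in conditional mean during a learning round. When a new epoch starts, $z$ is reset to the new reference law $p^+$. By Lemma 2(a),

$$\frac{p^+(k)}{z(k)}\ge(1-2K\gamma)\Big(1+\frac\gamma{2p(k)}\Big)\ge\exp\Big(-4K\gamma+\frac\gamma{3p(k)}\Big),$$

so $V(k)$ does not increase then either. Hence $V(k)$ is a supermartingale starting at $K$.

Since $z(k)\le1$, $p(k)\ge\gamma$, and $m\le T/L$, we have $\mathbb Ee^{\eta R(k)}\le Ke^{1/3+4K\gamma T/L}$ at the end of the stopped process. Summing over $k$ and applying Jensen's inequality gives

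$$\mathbb E\max_kR(k)\le\frac{2\log K+1}\eta+\frac{4K\gamma T}{\eta L}.$$

All announced numbers lie in $[-1,1]$, so Step 3 takes $S=N(2K+1)\lceil\log_2(2/\eta)\rceil$ rounds. Each costs at most one. By Lemma 2(b), the rounds after the first stall cost at most one in expectation. As $1/L\le4A^2\eta$,

$$\mathbf R_T\le\frac{2\log K+1}{\eta}+4A^2\eta T\big(80KA^3\lambda+S\big)+1=O\big(A^3\log K\sqrt{T\log T}\big).\qquad\square$$

### D. Proof of Theorem 4

We first allow shared randomness. Fix the rewards and extend them by $X_{i,t}=\mathbb 1$ for $t>T$. Put $\ell_t=\mathbb 1-\bar X_t$.

Divide time into blocks by ending the current block after each round with probability $1/2$. At the start of block $b$, draw arms $k_0,k_1$ independently from a common law $q_b$. Round $t$ of the block plays $k_{\sigma_t}$, where the bit $\sigma_t$ is produced from a fresh shared fair bit $\xi_t$ as follows.

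- In the first round of the block, $\sigma_t=\xi_t$.
- In each later round, the shared coins select a uniform agent $i$. Using a shared uniform threshold, this agent forms a bit $v_{t-1}$ with mean $1-X_{i,t-1}(I_{t-1})$. It then dictates the arm given by $\sigma_t=v_{t-1}\oplus\xi_t$.

Each $\sigma_t$ is fair given the past. If $k_0\ne k_1$, everyone recovers $\sigma_t$ and $v_{t-1}$ from the winner. So all agents can compute

$$Z_b=\sum_t\big(1+\mathbf 1\{k_0\ne k_1\}(-1)^{\sigma_t}v_t\big),\qquad \hat\ell_b=\frac{Z_b}{q_b(k_0)}e_{k_0}\ge0,$$

where the sum runs over all rounds of the block except the last.

Condition on the past at the block's first round $s$. The expected loss of arm $k$ over the block is $g(k)=\sum_{j\ge0}2^{-j}\ell_{s+j}(k)$, and that of the network is $q_b^\top g$. The number of terms in $Z_b$ has mean 1 and second moment 3. Each round of the block contributes a term with probability $1/2$. Therefore

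$$\mathbb E[Z_b\mid k_0,k_1]=1+\frac{g(k_0)-g(k_1)}4,\qquad \mathbb E[Z_b^2\mid k_0,k_1]\le12.$$

It follows that the expected regret of the block against $k$ is $4\,\mathbb E[(q_b-e_k)^\top\hat\ell_b]$.

Let $q_b$ minimize $\beta\sum_{b'<b}q^\top\hat\ell_{b'}-2\sum_l\sqrt{q(l)}$ over the simplex. For nonnegative loss vectors, the standard bound for this rule (see [15]) is

$$\sum_b(q_b-e_k)^\top\hat\ell_b\le\frac{2\sqrt K}\beta+\beta\sum_b\sum_lq_b(l)^{3/2}\hat\ell_b(l)^2.$$

Each inner sum has mean at most $12\sqrt K$, and $T$ blocks cover the horizon. With $\beta=(6T)^{-1/2}$, the regret is at most $16\sqrt{6KT}\le40\sqrt{KT}$.

We remove the shared randomness as in [16]. Let the agents round their rewards down to multiples of $1/T$, which changes the regret by at most one. There are then $(T+1)^{NKT}$ reward tables. For each table, the realized regret is a function of the shared random string with values in $[-T,T]$.

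Sample $n$ strings independently. By Hoeffding's inequality, their average regret on a given table exceeds its mean by more than one with probability at most $e^{-n/(2T^2)}$. So for $n>2NKT^3\log(T+1)$, some list of $n$ strings has average regret at most $40\sqrt{KT}+1$ on every table.

Fix such a list in advance. Agent 1 privately chooses a uniform index and announces it in $O(\log(NKT))$ rounds. The agents then run the scheme with that string on the remaining rounds, padded with constant rewards to length $T$. □

### E. Proof of Proposition 5

All agents receive the same rewards. In each round one arm pays 1 and the other pays 0. In a message round, the adversary predicts the winner and gives it 0. Let $M$ be the number of message rounds.

Cut each stretch of consecutive action rounds into runs of length $\lceil T^{1/3}\rceil$, the last of which may be shorter. At the start of each run, a fresh fair sign selects the arm that pays throughout the run. Given the past, the winners during the run, and hence its length $n_b$, are independent of this sign. So the network earns $(T-\mathbb EM)/2$ in expectation, and the signed sum of the run lengths is a martingale with final value $Z$.

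The totals of the two arms differ by $|Z+Z'|$, where $|Z'|\le M$ accounts for the message rounds. Thus

$$\mathbf R_T=\tfrac12\big(\mathbb EM+\mathbb E|Z+Z'|\big)\ge\tfrac12\max\{\mathbb EM,\mathbb E|Z|\}.$$

Put $h=T^{2/3}$. We may assume $\mathbb EM\le h/4$, so that $M\le h/2$ with probability at least $1/2$. On this event, at most $2h$ runs cover at least $T/2$ rounds. The Cauchy–Schwarz inequality then gives $\sum_bn_b^2\ge h^2/8$.

Let $Z^*$ be the final value of the martingale when it is stopped on first reaching absolute value at least $h$. Runs have length at most $h$, so $|Z^*|\le2h$. If stopping has probability at least $1/4$, then $\mathbb E(Z^*)^2\ge h^2/4$. Otherwise the stopped quadratic variation is at least $h^2/8$ with probability at least $1/4$, and $\mathbb E(Z^*)^2\ge h^2/32$. In both cases

$$\mathbb E|Z|\ge\mathbb E|Z^*|\ge\frac{\mathbb E(Z^*)^2}{2h}\ge\frac h{64},$$

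and so $\mathbf R_T\ge h/128$. □
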